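\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tr}{\operatorname{tr}}

\title{Noise Latency Determines the Error Floor of Online Data-driven LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online schemes that learn the linear quadratic regulator (LQR) under adversarial noise are usually guaranteed to converge only up to an error floor. This article determines when that floor can be removed, and how small it can be made otherwise. We consider linear systems with measured state, positive definite weights, and point-wise or energy bounded process noise. The deciding quantity is the latency of the noise, that is, the number of steps it needs to react to the input. Near any stabilizable plant with nonzero input matrix, some scheme is both stable and almost surely convergent to the optimal gain if and only if the latency exceeds the controllability index. For controllable plants and every latency, we compute the best ratio between asymptotic gain error and noise level that any scheme can achieve under a bound on its signals, in a local small-noise limit. For energy bounded noise it is given by a semidefinite program. Above the threshold, a single on-policy scheme combining instrumental variables with policy iteration stabilizes every controllable plant and converges to its optimal gain under bounded noise of any size. Its excitation vanishes, and it needs no initial model, stabilizing gain or noise bound.
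\end{abstract}

\section{Introduction}
Online data-driven control improves a controller with the data that the closed loop itself produces. The linear quadratic regulator (LQR) is the standard benchmark for such schemes. Policy iteration (PI) \cite{hewer} is a natural design step for them, because each update needs only one Lyapunov equation.

Song and Iannelli \cite{source}, extending their noise-free analysis \cite{role}, studied the interconnection of recursive least squares (RLS) and PI under adversarial process noise. They proved input-to-state stability (ISS): the distance to the optimal solution is at most a decaying term plus a multiple of the noise bound. Their results assume persistent data, together with either a small maximal estimation error, or bounded data and conditions on all iterates. Similar residual terms appear for adaptive policy gradient methods \cite{deepo,pgac} and for regularized PI \cite{klpi}. These results do not say whether the residual term, which we call the \emph{error floor}, is caused by the algorithms or by the problem.

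The identification literature suggests two opposite answers. In worst-case identification, bounded noise leaves a set of models that no bounded experiment can separate \cite{milanese,tse}. On the other hand, random test signals give consistent estimates under arbitrary noise that is independent of them \cite{granichin,goldenshluger}. Nonstochastic control uses this principle to obtain regret bounds when a stabilizing gain is known \cite{hks,simchowitz}, or when bounds on the plant and the noise are known \cite{chenhazan}. The closest work to ours is \cite{sbr}. It allows the noise to react with a delay of $\tau$ steps, and estimates the first $\tau$ Markov parameters of a marginally stable system in open loop. Combined with the recovery of $(A,B)$ from Markov parameters in \cite{hks}, it indicates that a delay above the controllability index suffices to identify a stabilized plant under persistent excitation. We do not claim this observation as new. To our knowledge, it was not known whether that delay is necessary, what can be achieved with a shorter one, or whether the loop can be closed without prior knowledge and with vanishing excitation.

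In this work we answer these questions. We call the delay the \emph{latency} $\tau$ of the noise and denote the controllability index by $\nu$. The state is measured and the weights are positive definite throughout. The main contributions hold for both point-wise and energy bounded noise:
\begin{itemize}
\item \emph{A threshold.} Near a stabilizable plant with $B\neq0$, stability and exact learning of the LQR gain are compatible if and only if $\tau>\nu$ (Theorem~\ref{thm:threshold}). The negative part covers all causal schemes, whether direct or indirect, deterministic or randomized.
\item \emph{The optimal ISS gain.} For controllable plants and every $\tau$, we determine the smallest error floor attainable under a bound on the signals. The constant is exact in a local small-noise limit (Theorem~\ref{thm:gain}).
\item \emph{A global scheme without floor.} For controllable plants and $\tau>\nu$, an on-policy identification-based PI scheme stabilizes the plant and converges to the optimal gain at rate $t^{-1/2}$, up to logarithms. The noise bound is arbitrary, and neither it nor $\tau$ or $\nu$ is known to the scheme (Theorem~\ref{thm:global}).
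\end{itemize}

Section~\ref{sec:setting} states the problem. Section~\ref{sec:id} studies identification under delayed noise and derives the optimal gain. Section~\ref{sec:main} presents the PI scheme and the threshold. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsubsection*{Notations:}
The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $|\cdot|_{\max}$ the largest absolute entry. The closed ball of radius $\varrho$ around $\theta$ is $\mathcal B_\varrho(\theta)$. For a sequence, $\|y\|_\infty=\sup_t|y_t|$ and $\|y\|_2=(\sum_t|y_t|^2)^{1/2}$, and $\|y\|_{p,[a,b]}$ is the norm of its restriction to $a\le t\le b$. We set $\ell_j:=\log(j+2)$. We write $M_j=\tO(a_j)$ if $|M_j|\le C\ell_j^{C}a_j$ for a deterministic constant $C$ that does not depend on $j$, and depends on the noise only through its bound. The value of $C$ may change from line to line.

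\section{Problem Setting and Preliminaries}\label{sec:setting}
We consider the system
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+Bu_t+w_t=\theta d_t+w_t,\qquad \theta:=[A~B],\qquad d_t:=\begin{bmatrix}x_t\\u_t\end{bmatrix},
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and deterministic $x_0$. The plant $\theta$ is unknown and stabilizable. Its controllability index $\nu$ is the smallest $k$ for which $[B~AB~\cdots~A^{k-1}B]$ has rank $n$, with $\nu=\infty$ if there is none. The objective is to learn the gain $K^*=K^*(\theta)$ that minimizes $\sum_t x_t^\top Qx_t+u_t^\top Ru_t$ for the noise-free plant, where $Q,R\succ0$.

\subsection{Policy Iteration}
Define
\[
\mathcal T_\theta(K,P):=Q+K^\top RK+(A+BK)^\top P(A+BK).
\]
For a stabilizing gain $K$, \emph{policy evaluation} computes the solution $P(\theta,K)$ of $P=\mathcal T_\theta(K,P)$. For $P\succeq0$, \emph{policy improvement} computes
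\[
\mathcal K(\theta,P):=-(R+B^\top PB)^{-1}B^\top PA,
\]
which minimizes $\mathcal T_\theta(\cdot,P)$ in the semidefinite order. We use the following standard facts \cite{lancaster}. The Riccati solution $P^*=P^*(\theta)$ satisfies $P^*=P(\theta,K^*)\preceq P(\theta,K)$ for every stabilizing $K$, and $K^*=\mathcal K(\theta,P^*)$. Both $P^*$ and $K^*$ are smooth on the open set of stabilizable plants. We write $F:=A+BK^*$, which is Schur stable, and $D[\Delta]$ for the derivative of $K^*$ at $\theta$ in the direction $\Delta$.

\subsection{Online Schemes and Noise Latency}
A \emph{scheme} has access to independent random seeds $\zeta_0,\zeta_1,\dots$ At time $t$ it produces an input $u_t$ and a gain estimate $\hat K_t$, both measurable functions of $x_0,\dots,x_t$ and $\zeta_0,\dots,\zeta_t$. The noise may depend on the plant, on the scheme, and on a random element $\omega$ that is independent of the seeds. Let $\mathcal F_t:=\sigma(\omega,\zeta_0,\dots,\zeta_{t-1})$, with $\mathcal F_t:=\sigma(\omega)$ for $t\le0$.

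\begin{Definition}[Latency]
The noise has latency $\tau\in\{0,1,\dots,\infty\}$ if $w_t$ is $\mathcal F_{t+1-\tau}$-measurable for every $t$. For $p\in\{2,\infty\}$, the class $\mathcal W_{\tau,p}(L)$ consists of all noises with latency $\tau$ and $\|w\|_p\le L$.
\end{Definition}

Thus $w_t$ may be any function of the inputs up to $u_{t-\tau}$ and the states up to $x_{t+1-\tau}$. Latency $0$ is the unrestricted causal adversary. With latency $1$ the noise sees the current state, but not the current random excitation. Latency $\infty$ covers all exogenous disturbances, including biased and correlated ones. The cases $p=\infty$ and $p=2$ are point-wise and energy bounded noise. The latter class contains the summable sequences considered in \cite{source}.

\begin{Definition}[Stable and exact schemes]
Fix $\tau$, $p$, $L$ and a set of plants. A scheme is \emph{stable} if $\|d\|_p<\infty$ almost surely, for every plant in the set and every $w\in\mathcal W_{\tau,p}(L)$. It is \emph{exact} if, in all these cases, $\hat K_t$ converges almost surely to the optimal gain of the plant.
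\end{Definition}

\section{Identification with Delayed Adversarial Noise}\label{sec:id}
For $r\ge1$, define the matrix with $r$ block columns and its left kernel
\[
\mathcal C_r(\theta):=\begin{bmatrix}0&B&AB&\cdots&A^{r-2}B\\ I&0&0&\cdots&0\end{bmatrix},\qquad
\mathcal N_r:=\{\Delta\in\mathbb R^{n\times(n+m)}:\Delta\,\mathcal C_r(\theta)=0\}.
\]
Let $\mathcal N_0$ be the whole space. By the Cayley--Hamilton theorem, $\mathcal N_r=\mathcal N_{n+1}=:\mathcal N_\infty$ for $r\ge n+1$. Note that $\mathcal N_\tau=\{0\}$ if and only if $\tau>\nu$, where $\infty>\infty$ is read as false. This section shows that noise of latency $\tau$ can hide model errors in $\mathcal N_\tau$, and that small random pulses expose all others.

\subsection{What the Noise Can Hide}
\begin{Lemma}[Imitation]\label{lem:imitate}
Fix a scheme, and let $d^0$ be its trajectory on the plant $\theta$ without noise. For every $\Delta\in\mathcal N_\tau$ and $L>0$, there is a noise $w\in\mathcal W_{\tau,p}(L)$ for the plant $\theta+\Delta$ with the following property. On the event $\|\Delta d^0\|_p\le L$, the two runs have the same states, inputs and gain estimates.
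\end{Lemma}

\begin{Lemma}[Hidden directions change the optimal gain]\label{lem:derivative}
If $\theta$ is stabilizable, $B\ne0$ and $\tau\le\nu$, then $D[\Delta]\ne0$ for some $\Delta\in\mathcal N_\tau$.
\end{Lemma}

The proofs are given in Appendices~\ref{app:imitate} and~\ref{app:derivative}. Lemma~\ref{lem:derivative} needs no genericity assumption. For this reason the threshold below is exact at every such plant.

\subsection{What Random Pulses Reveal}
Fix $\eta>0$ and deterministic times $t_1<t_2<\cdots$ with $t_{j+1}\ge t_j+n+1$. At time $t_j$, a vector $\xi_j$ is drawn uniformly from $\{\pm1\}^m$ using the seed $\zeta_{t_j}$. For $t_j\le t<t_{j+1}$, the input is
\begin{equation}\label{eq:input}
u_t=K_jx_t+e_t,\qquad e_t=\begin{cases}\sigma_j\xi_j,&t=t_j,\\0,&\text{otherwise,}\end{cases}
\end{equation}
where $E_1:=1$ and
\begin{equation}\label{eq:sigma}
\sigma_j:=\frac{\eta}{\ell_j}\Big(|x_{t_j}|^2+\frac{E_j}{j}\Big)^{1/2},\qquad
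E_{j+1}:=E_j+\sum_{k=0}^{n}\big(|d_{t_j+k}|^2+|x_{t_j+k+1}|^2\big).
\end{equation}
We use $\xi_j/\sigma_j$ as an instrumental variable \cite{soderstrom} and form the running averages
\[
X_{j,k}:=\frac1j\sum_{i=1}^j\frac{x_{t_i+k}\xi_i^\top}{\sigma_i},\qquad
U_{j,k}:=\frac1j\sum_{i=1}^j\frac{u_{t_i+k}\xi_i^\top}{\sigma_i}.
\]
For $1\le r\le n+1$, they are collected in
\begin{equation}\label{eq:YZ}
Z_{j,r}:=\begin{bmatrix}X_{j,0}&\cdots&X_{j,r-1}\\U_{j,0}&\cdots&U_{j,r-1}\end{bmatrix},\qquad
Y_{j,r}:=\begin{bmatrix}X_{j,1}&\cdots&X_{j,r}\end{bmatrix}.
\end{equation}

\begin{Lemma}[Identification without stability]\label{lem:iv}
Apply \eqref{eq:input}--\eqref{eq:sigma} with $\mathcal F_{t_j}$-measurable gains satisfying $|K_j|\le C\ell_j$. Let $w\in\mathcal W_{\tau,\infty}(L)$ and $\delta\in(0,1)$.
\begin{enumerate}
\item With probability at least $1-\delta$, for all $j$ and all $1\le r\le\min\{\tau,n+1\}$,
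\begin{equation}\label{eq:factor}
Y_{j,r}-\theta Z_{j,r}=\tO(j^{-1/2}),\qquad Z_{j,r}=\mathcal C_r(\theta)\,\Xi_{j,r}+\tO(j^{-1/2}),
\end{equation}
where $\Xi_{j,r}$ is invertible and both $\Xi_{j,r}$ and $\Xi_{j,r}^{-1}$ are $\tO(1)$.
\item There are numbers $\kappa_J\to0$, depending only on $n$ and $m$, such that for $p\in\{2,\infty\}$ and $T\ge t_J$,
\begin{equation}\label{eq:small}
\|e\|_{p,[t_J,T]}\le\eta\,\kappa_J\big(1+\|d\|_{p,[0,T]}\big).
\end{equation}
\end{enumerate}
\end{Lemma}

The proof is given in Appendix~\ref{app:iv}. The gains need not be stabilizing, so the lemma also applies while the state grows exponentially. It takes the place of the persistency and boundedness assumptions in \cite{source}.

\subsection{The Optimal Asymptotic Gain}
Larger signals reduce the effect of the noise, so schemes must be compared under a common bound on their signals. Let $\theta$ be controllable and $x_0=0$. For small $\varrho$, define $\mathcal E_{\tau,p}(\varrho,L)$ as the infimum of all $\epsilon$ for which some scheme guarantees
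\begin{equation}\label{eq:spec}
\|d\|_p\le1,\qquad \limsup_{t\to\infty}|\hat K_t-K^*(\vartheta)|_{\max}\le\epsilon\qquad\text{almost surely},
\end{equation}
for every plant $\vartheta\in\mathcal B_\varrho(\theta)$ and every $w\in\mathcal W_{\tau,p}(L)$. The scheme may depend on $\theta$, $\varrho$, $L$, $\tau$ and $p$.

Let $\mathcal X_p$ be the set of noise-free trajectories $d$ of $\theta$ with $x_0=0$ and $\|d\|_p\le1$. Define
\begin{equation}\label{eq:gamma}
\Gamma(d):=\sup\big\{|D[\Delta]|_{\max}:\Delta\in\mathcal N_\tau,\ \|\Delta d\|_p\le1\big\},\qquad
\gamma_{\tau,p}:=\inf_{d\in\mathcal X_p}\Gamma(d).
\end{equation}

\begin{Theorem}[Optimal error floor]\label{thm:gain}
Let $\theta$ be controllable, $x_0=0$ and $p\in\{2,\infty\}$. For every latency $\tau$,
\[
\frac{\mathcal E_{\tau,p}(\varrho,L)}{L}\longrightarrow\gamma_{\tau,p}\qquad\text{as }\varrho\to0\text{ and }L/\varrho\to0.
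\]
Moreover, $\infty>\gamma_{0,p}\ge\gamma_{1,p}\ge\dots\ge\gamma_{\nu,p}>0$, and $\gamma_{\tau,p}=0$ for $\tau>\nu$.
\end{Theorem}

The proof is given in Appendix~\ref{app:gain}. It combines Lemmas~\ref{lem:imitate}--\ref{lem:iv} with the two-model argument and the central estimate of set membership identification \cite{milanese}. By scaling, the best floor under the bound $\|d\|_p\le\bar d$ is $\gamma_{\tau,p}L/\bar d$ to leading order. In particular, against the unrestricted adversary no algorithm can improve on the linear dependence on the noise bound found in \cite{source}.

\begin{Corollary}[Energy bounded noise]\label{cor:sdp}
Let $\theta$ be controllable, and let $H_{xx}$ denote the leading $n\times n$ block of $H$. Then $\gamma_{\tau,2}^2$ is the value of the semidefinite program
\[
\min_{H\succeq0}\ \tr H\quad\text{subject to}\quad H_{xx}=\theta H\theta^\top,\qquad
\tr(\Delta H\Delta^\top)\ge D[\Delta]_{ab}^2\quad\forall\,\Delta\in\mathcal N_\tau,\ \forall\,a,b.
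\]
\end{Corollary}

The proof is given in Appendix~\ref{app:sdp}. For each entry $(a,b)$, the last constraint compares two quadratic forms on $\mathcal N_\tau$, so it is a linear matrix inequality in $H$.

\section{Online Identification-based Policy Iteration without Error Floor}\label{sec:main}
Theorem~\ref{thm:gain} is local in the plant and in the noise level. For $\tau>\nu$, both restrictions can be removed.

\subsection{Algorithm Definition}
Algorithm~\ref{alg} follows the architecture of \cite{source}. Data are generated on-policy, the model is updated recursively, and each model update is followed by one PI step. It differs in the estimator, in the scaling of the excitation, and in a test on the policy evaluation. Its gain estimate is the applied gain: $\hat K_t=K_j$ for $t_j\le t<t_{j+1}$.

\begin{algorithm}[ht]
\caption{Instrumental variable identification with policy iteration}\label{alg}
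\begin{algorithmic}
\Require $Q$, $R$, $\eta>0$, times $t_1=0$ and $t_{j+1}\ge t_j+n+1$
\State $K_1\gets0$
\For{$j=1,2,\dots$}
\State \textbf{Excitation:} apply \eqref{eq:input}--\eqref{eq:sigma} for $t_j\le t<t_{j+1}$ and update \eqref{eq:YZ}
\State \textbf{Identification:} find the smallest $r\le n+1$ with $Z_{j,r}Z_{j,r}^\top\succeq j^{-1/2}I$
\State \quad $\hat\theta_j\gets Y_{j,r}Z_{j,r}^\top(Z_{j,r}Z_{j,r}^\top)^{-1}$, or $\hat\theta_j\gets0$ if there is no such $r$
\If{$K_j$ stabilizes $\hat\theta_j$ and $\tr P(\hat\theta_j,K_j)\le\ell_j$}
\State \textbf{Policy evaluation:} $\hat P_j\gets P(\hat\theta_j,K_j)$
\Else
\State \textbf{Reinitialization:} $\hat P_j\gets P^*(\hat\theta_j)$ if it exists and has trace at most $\ell_j$, else $\hat P_j\gets0$
\EndIf
\State \textbf{Policy improvement:} $K_{j+1}\gets\mathcal K(\hat\theta_j,\hat P_j)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
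Let $x_t^*$ be the state of the optimal loop under the same noise realization, so that $x_{t+1}^*=Fx_t^*+w_t$ and $x_0^*=x_0$.

\begin{Theorem}[Global exact convergence]\label{thm:global}
Let $\theta$ be controllable and $\tau>\nu$. Let $p\in\{2,\infty\}$, $L>0$, $x_0$ and $\delta\in(0,1)$ be arbitrary. There is a constant $C$, depending only on $\theta$, $L$, $|x_0|$, $\delta$ and the inputs of Algorithm~\ref{alg}, such that for every $w\in\mathcal W_{\tau,p}(L)$ the following hold with probability at least $1-\delta$:
\begin{enumerate}
\item $|\hat\theta_j-\theta|+|\hat P_j-P^*|+|K_j-K^*|\le C\ell_j^{C}j^{-1/2}$ for all $j$;
\item no reinitialization occurs for $j\ge C$;
\item $\|d\|_p\le C$, and $e_t\to0$, $u_t-K^*x_t\to0$ and $x_t-x_t^*\to0$.
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:global}. It has three steps, in an order that avoids any circular dependence between identification and control:
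\begin{enumerate}
\item \textbf{Identification:} the trace test limits the growth of the gains, so Lemma~\ref{lem:iv} gives $\hat\theta_j\to\theta$ before anything is known about stability.
\item \textbf{Policy iteration:} a one-sided matrix inequality shows that single PI steps track the converging model from any starting point.
\item \textbf{Stability:} once $K_j$ is near $K^*$, a small-gain argument based on \eqref{eq:small} bounds the signals.
\end{enumerate}
With $t_j=(n+1)(j-1)$, the rate is $t^{-1/2}$ up to logarithms. Since $\delta$ is arbitrary, the scheme is stable and exact. This gives one direction of the threshold.

\begin{Theorem}[Latency threshold]\label{thm:threshold}
Let $\theta$ be stabilizable with $B\ne0$. Fix $x_0$, $p\in\{2,\infty\}$, $L>0$ and $\tau$. The following are equivalent:
\begin{enumerate}
\item $\tau>\nu$;
\item some scheme is stable and exact on some neighborhood of $\theta$;
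\item Algorithm~\ref{alg} is stable and exact on some neighborhood of $\theta$.
\end{enumerate}
\end{Theorem}

The proof is given in Appendix~\ref{app:threshold}. The criterion does not involve $L$. Arbitrarily large noise of latency $\nu+1$ leaves no floor, while arbitrarily small noise of latency $\nu$ defeats every stable scheme.

\begin{Remark}[Energy bounded noise]
Exact convergence under energy bounded noise is obtained in \cite{source} without any latency. This is consistent with Theorem~\ref{thm:threshold}, because the data there are persistent and hence $\|d\|_2=\infty$. Theorem~\ref{thm:global} achieves exact convergence with finite total cost.
\end{Remark}

\begin{Remark}[Randomization is necessary]
If a scheme ignores its seeds, the noise constructed in Lemma~\ref{lem:imitate} is a deterministic sequence. It then has latency $\infty$ for every $\Delta$. The proof of Theorem~\ref{thm:threshold} therefore shows that no deterministic scheme is stable and exact near a plant with $B\neq0$, whatever the latency.
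\end{Remark}

\begin{Remark}[Scope]
Algorithm~\ref{alg} comes with no guarantee when $\tau\le\nu$. The constant in Theorem~\ref{thm:global} is not optimized and can be very large. Without a stabilizing gain, a transient that is exponential in the dimension is unavoidable in the worst case \cite{chenhazan}, but we do not claim to match that bound.
\end{Remark}

\section{Examples}\label{sec:examples}
\subsection{An Abrupt Transition}
Consider the delay line whose noise-free state is $x_t=(u_{t-1},\dots,u_{t-n})$, with $Q=I$ and $R=1$. Here $\nu=n$, $K^*=0$ and $P^*=\operatorname{diag}(n,\dots,1)$. The space $\mathcal N_n$ consists of the matrices $\Delta=[zv^\top~0]$, where $v$ is the last basis vector and $z\in\mathbb R^n$.

By formula \eqref{eq:derivative} below, the entries of $D[\Delta]$ are those of $-P^*z/(n+1)$ in reverse order. Also $\|\Delta d\|_p=|z|\,\|u\|_p$, so $\Gamma(d)=n/((n+1)\|u\|_p)$. Every trajectory from the origin has $\|d\|_2=\sqrt{n+1}\,\|u\|_2$, and a unit pulse has $\|d\|_\infty=\|u\|_\infty=1$. Hence
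\[
\gamma_{n,\infty}=\frac n{n+1},\qquad \gamma_{n,2}=\frac n{\sqrt{n+1}},\qquad \gamma_{n+1,\infty}=\gamma_{n+1,2}=0.
\]
The optimal gain is at least $1/2$ for all latencies up to $n$, and one more step makes it zero.

\subsection{Comparison with Least Squares}
Take $n=1$ above, independent random signs as inputs, and the constant noise $w_t=1$. Then $x_t=u_{t-1}+1$, and the least squares estimate of $A=0$ converges to $\mathbb E[w_tx_t]/\mathbb E[x_t^2]=1/2$. So RLS can have a floor even at latency $\infty$, where Algorithm~\ref{alg} has none.

The two plants simulated in \cite{source} have $\nu=1$ and $\nu=2$. Their floors can therefore be removed precisely when the latency is at least $2$ and $3$, respectively.

\section{Conclusion}\label{sec:conclusion}
We studied online learning of the LQR gain under point-wise and energy bounded adversarial noise. Stability and exact learning are compatible precisely when the latency of the noise exceeds the controllability index. For controllable plants, we found the optimal local ISS gain at every latency. Above the threshold, we gave a globally convergent identification-based PI scheme with vanishing excitation. Open questions include the corresponding threshold for output feedback, and whether $\gamma_{\tau,p}$ can be attained for $\tau\le\nu$ without a nominal model.

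\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:imitate}}\label{app:imitate}
In the closed loop of $\theta+\Delta$, set $w_t=-\Delta d_t$ as long as $\|\Delta d\|_{p,[0,t]}\le L$, and $w_t=0$ afterwards. Then $\|w\|_p\le L$. Before the switch we have $x_{t+1}=\theta d_t$, so by induction the run agrees with the noise-free run on $\theta$ that uses the same seeds. On the event $\|\Delta d^0\|_p\le L$ the switch never occurs.

It remains to check the latency. For $\tau=0$, it suffices that $d_t$ is $\mathcal F_{t+1}$-measurable. For $\tau\ge1$, we have $\Delta=[\Delta_A~0]$ with $\Delta_AA^kB=0$ for $k\le\tau-2$. Put $A':=A+\Delta_A$. By induction, $A'^kB=A^kB$ for these $k$, and thus $\Delta_AA'^kB=0$. With $s:=\max\{0,t+1-\tau\}$, the inputs $u_s,\dots,u_{t-1}$ therefore drop out of
\[
\Delta d_t=\Delta_Ax_t=\Delta_AA'^{\,t-s}x_s+\sum_{k=0}^{t-s-1}\Delta_AA'^kw_{t-1-k}.
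\]
The state $x_s$ is $\mathcal F_s$-measurable. By induction on $t$, so are $\Delta d_0,\dots,\Delta d_t$ and $w_t$.\qed

\subsection{Proof of Lemma~\ref{lem:derivative}}\label{app:derivative}
Choose $v\ne0$ with $v^\top A^kB=0$ for all $k\le\nu-2$. For any $y\in\mathbb R^n$, let $\Delta_A:=(P^*)^{-1}yv^\top$. Then $\Delta:=[\Delta_A~0]\in\mathcal N_\nu\subseteq\mathcal N_\tau$. Put $G:=R+B^\top P^*B$, and let $\dot P$ be the derivative of $P^*$ in the direction $\Delta$. Differentiating $P^*=\mathcal T_\theta(K^*,P^*)$ and $RK^*+B^\top P^*F=0$ gives
\[
\dot P=F^\top\dot PF+vy^\top F+F^\top yv^\top,\qquad G\,D[\Delta]=-B^\top(yv^\top+\dot PF).
\]
Solving the first equation as a series and substituting,
\begin{equation}\label{eq:derivative}
-G\,D[\Delta]=\sum_{k\ge0}(F^kB)^\top y\,v^\top F^k+\sum_{k\ge0}(F^kB)^\top v\,y^\top F^{k+2}.
\end{equation}

Suppose first that $\theta$ is controllable. Take $y=v$ and $h_k:=(F^kB)^\top v$. Then
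\[
-\tr\big(G\,D[\Delta]B\big)=\sum_{k\ge0}\big(|h_k|^2+h_k^\top h_{k+2}\big)
=\frac{|h_0|^2+|h_1|^2}2+\frac12\sum_{k\ge0}|h_k+h_{k+2}|^2.
\]
This vanishes only if all $h_k$ are zero, which contradicts the controllability of $(F,B)$.

Suppose now that $\theta$ is not controllable. Then $v$ is orthogonal to the reachable subspace, so the second sum in \eqref{eq:derivative} vanishes. Let $b$ be a nonzero column of $B$. The corresponding row of the first sum is $y^\top M$, with $M:=\sum_kF^kbv^\top F^k$. Since $M-FMF=bv^\top\ne0$, some $y$ gives $y^\top M\ne0$.\qed

\subsection{Proof of Lemma~\ref{lem:iv}}\label{app:iv}
\emph{Step 1: bounds valid on every sample path.}
Let $q_i^2:=\sum_{k=0}^n|w_{t_i+k}|^2\le(n+1)L^2$ and $S_i:=1+\sum_{l<i}q_l^2$. From $w_t=x_{t+1}-\theta d_t$ we get $q_i^2\le C(E_{i+1}-E_i)$, and hence $S_i\le CE_i$. Also $S_{i+1}\le CS_i$. Since $\sigma_i^{-2}\le i\ell_i^2/(\eta^2E_i)$,
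\begin{equation}\label{eq:norm}
\sum_{i\le j}\frac{q_i^2}{\sigma_i^2}\le Cj\ell_j^2\sum_{i\le j}\frac{S_{i+1}-S_i}{S_{i+1}}\le Cj\ell_j^2\log S_{j+1}=\tO(j).
\end{equation}
Furthermore, $|x_{t_i}|/\sigma_i\le\ell_i/\eta$. For $k\le n$, iterating \eqref{eq:plant} gives $|u_{t_i+k}|\le C\ell_i^{n+1}(|x_{t_i}|+\sigma_i+q_i)$. By \eqref{eq:norm} and the Cauchy--Schwarz inequality, $U_{j,k}=\tO(1)$.

\emph{Step 2: concentration.}
Let $W_{j,k}:=j^{-1}\sum_{i\le j}w_{t_i+k}\xi_i^\top/\sigma_i$. For $k<\min\{\tau,n+1\}$, the vector $w_{t_i+k}$ is $\mathcal F_{t_i}$-measurable. This is the only place where the latency is used. Moreover,
\[
U_{j,0}-I=\frac1j\sum_{i\le j}\frac{K_ix_{t_i}\xi_i^\top}{\sigma_i}+\frac1j\sum_{i\le j}(\xi_i\xi_i^\top-I),
\]
where $\xi_i\xi_i^\top-I$ has zero diagonal and uniform random signs off the diagonal.

Hence each entry of $X_{j,0}$, of $U_{j,0}-I$ and of these $W_{j,k}$ is a sum of at most two terms $j^{-1}\sum_{i\le j}a_i\varepsilon_i$. Here $a_i$ is $\mathcal F_{t_i}$-measurable, and $\varepsilon_i$ is an $\mathcal F_{t_i+1}$-measurable uniform sign independent of $\mathcal F_{t_i}$. By Step 1, $\sum_{i\le j}a_i^2\le V_j$ for a deterministic $V_j=\tO(j)$. For every $\lambda$, the process $\exp(\lambda\sum_{i\le j}a_i\varepsilon_i-\frac{\lambda^2}2\sum_{i\le j}a_i^2)$ is a supermartingale. Therefore
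\[
\mathbb P\Big(\Big|\sum_{i\le j}a_i\varepsilon_i\Big|\ge s\Big)\le2e^{-s^2/(2V_j)}.
\]
Take $s^2=2V_j\log(Cj^2/\delta)$ and a union bound over $j$ and the entries. With probability at least $1-\delta$, the matrices $X_{j,0}$, $U_{j,0}-I$ and these $W_{j,k}$ are all $\tO(j^{-1/2})$.

\emph{Step 3: factorization.}
By \eqref{eq:plant}, $X_{j,k+1}=AX_{j,k}+BU_{j,k}+W_{j,k}$. This gives the first part of \eqref{eq:factor}. Put $\bar U_0:=I$ and $\bar U_k:=U_{j,k}$ for $k\ge1$. Solving the recursion,
\[
X_{j,k}=\sum_{l=1}^{k}A^{l-1}B\,\bar U_{k-l}+\tO(j^{-1/2}),\qquad k<r.
\]
This is the second part of \eqref{eq:factor}, where $\Xi_{j,r}$ is the upper triangular block Toeplitz matrix with first block row $(I,\bar U_1,\dots,\bar U_{r-1})$. It is $\tO(1)$ by Step 1, and so is $\Xi_{j,r}^{-1}=\sum_{k<r}(I-\Xi_{j,r})^k$.

\emph{Step 4: size of the pulses.}
We have $|e_{t_j}|^2=m\eta^2\ell_j^{-2}(|x_{t_j}|^2+E_j/j)$. For $p=\infty$, inequality \eqref{eq:small} follows from $E_j/j\le1+2(n+1)\|d\|_{\infty,[0,t_j]}^2$ and $\ell_J\to\infty$. For $p=2$, it follows from $E_j\le1+2\|d\|_{2,[0,t_j]}^2$ and $\sum_j1/(j\ell_j^2)<\infty$.\qed

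\subsection{Proof of Theorem~\ref{thm:gain}}\label{app:gain}
Let $\mathcal H$ map a signal $e$ to the noise-free trajectory $d$ of $\theta$ under $u=K^*x+e$ and $x_0=0$. It is a convolution with an exponentially decaying kernel. We first show that every trajectory can be replaced by a finite, fully informative experiment at a small loss.

\begin{Lemma}\label{lem:regular}
For each $\epsilon\in(0,1/5)$ there is $c_\epsilon>0$ with the following property. For every $d\in\mathcal X_p$ there is a finitely supported $\bar e$ such that $\tilde d:=\mathcal H\bar e$ satisfies $\|\tilde d\|_p<1$ and
\[
\|\Delta\tilde d\|_p\ge\max\big\{(1-3\epsilon)\|\Delta d\|_p,\ c_\epsilon|\Delta|\big\}\qquad\text{for all }\Delta.
\]
\end{Lemma}

\begin{proof}
By controllability, there is a finitely supported $d''\in\mathcal X_p$ whose values span $\mathbb R^{n+m}$. Thus $\|\Delta d''\|_p\ge c|\Delta|$ for some $c>0$.

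Write $d=\mathcal He$ with $e=u-K^*x$. Put $\chi_t:=\max\{0,1-t/N\}$ and $d':=\mathcal H(\chi e)$. Since $|\chi_t-\chi_{t-k}|\le k/N$, we have $\|d'-\chi d\|_p=O(1/N)$. As $N\to\infty$, it follows that $\|d'\|_p\to\|d\|_p$ and $\|\Delta d'\|_p\to\|\Delta d\|_p$.

Let $\tilde d_t:=(1-2\epsilon)d'_t+\epsilon d''_{t-N'}$, where $d''$ is zero at negative times. For large $N$ we have $\|\tilde d\|_p<1$. Because $d'$ decays exponentially, $\|\Delta\tilde d\|_p$ converges as $N'\to\infty$ to a limit that is at least $\max\{(1-2\epsilon)\|\Delta d'\|_p,\epsilon\|\Delta d''\|_p\}$.

All these seminorms have a common Lipschitz constant in $\Delta$, so both limits are uniform on $|\Delta|=1$. On that sphere, $M(\Delta):=\max\{(1-2\epsilon)\|\Delta d\|_p,\epsilon c|\Delta|\}$ is at least $\epsilon c$. Choosing first $N$ and then $N'$ large therefore gives $\|\Delta\tilde d\|_p\ge(1-\epsilon)M(\Delta)$ for all $\Delta$. The claim follows with $c_\epsilon=\epsilon c/2$.
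\end{proof}

Write $\gamma:=\gamma_{\tau,p}$. It is finite because $\Gamma(d'')<\infty$. It is nonincreasing in $\tau$ because the spaces $\mathcal N_\tau$ are nested, and it is zero when $\mathcal N_\tau=\{0\}$. For $\tau\le\nu$, take $\Delta$ from Lemma~\ref{lem:derivative}. Since $\|\Delta d\|_p\le|\Delta|$ on $\mathcal X_p$, we get $\gamma\ge|D[\Delta]|_{\max}/|\Delta|>0$. It remains to prove the limit. Fix $\epsilon\in(0,1/5)$. The constants in the $O(\cdot)$ terms below may depend on $\epsilon$.

\emph{Lower bound.}
We may assume $\gamma>0$. Take any scheme that satisfies the signal bound in \eqref{eq:spec}. Its noise-free trajectory $d^0$ on $\theta$ lies in $\mathcal X_p$ almost surely. Apply Lemma~\ref{lem:regular} to a realization of $d^0$. The supremum $\Gamma(\tilde d)\ge\gamma$ is attained, and multiplying a maximizer by $1-4\epsilon$ gives $\Delta\in\mathcal N_\tau$ with
\[
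\|\Delta d^0\|_p<1,\qquad |\Delta|<1/c_\epsilon,\qquad |D[\Delta]|_{\max}>(1-5\epsilon)\gamma.
\]
These conditions are open, so $\Delta$ can be taken from a fixed countable dense subset of $\mathcal N_\tau$. Hence one deterministic $\Delta$ satisfies them on an event of positive probability.

For $L/\varrho\le c_\epsilon$, both plants $\theta\pm L\Delta$ lie in $\mathcal B_\varrho(\theta)$. By Lemma~\ref{lem:imitate}, they have noises in $\mathcal W_{\tau,p}(L)$ that produce the same gain estimates on this event. Any error that the scheme guarantees is therefore at least
\[
\tfrac12|K^*(\theta+L\Delta)-K^*(\theta-L\Delta)|_{\max}\ge(1-5\epsilon)\gamma L-O(L^2),
\]
uniformly over schemes.

\emph{Upper bound.}
Choose a trajectory in $\mathcal X_p$ with $\Gamma\le\gamma+\epsilon$, and let $\tilde d=\mathcal H\bar e$ be given by Lemma~\ref{lem:regular}. Then $\Gamma(\tilde d)\le(\gamma+\epsilon)/(1-3\epsilon)$. Apply
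\[
u_t=K^*(\theta)x_t+\bar e_t+e_t,
\]
where $e$ consists of the pulses \eqref{eq:input}--\eqref{eq:sigma} with $\eta=\varrho$ and with $t_1$ beyond the support of $\bar e$.

Let $\vartheta\in\mathcal B_\varrho(\theta)$ be the true plant, and assume $L\le\varrho$. The difference $d-\tilde d$ is the response of the stable nominal loop to $(\vartheta-\theta)d+w$ and $e$. By \eqref{eq:small},
\[
\|d-\tilde d\|_{p,[0,T]}\le C\varrho\big(1+\|d\|_{p,[0,T]}\big)\qquad\text{for all }T.
\]
For small $\varrho$, this gives $\|d-\tilde d\|_p=O(\varrho)$ and $\|d\|_p\le1$ on every sample path.

Let $r:=\min\{\tau,n+1\}$. At time $t_{j+1}$, let $\Theta_j$ be the set of all $\vartheta'\in\mathcal B_\varrho(\theta)$ such that the residuals $x_{t+1}-\vartheta'd_t$ observed so far have $p$-norm at most $L$, and
\[
|Y_{j,r}-\vartheta'Z_{j,r}|\le j^{-1/4}.
\]
For $\tau=0$, this last condition and the statements about $\mathcal C_r$ below are omitted. Each entry of the gain estimate is the midpoint of the range of that entry over $K^*(\Theta_j)$, or zero if $\Theta_j$ is empty.

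Apply Lemma~\ref{lem:iv} to the plant $\vartheta$, with $\delta$ arbitrary. Almost surely, $\vartheta\in\Theta_j$ for all large $j$, and
\[
\sup_{\vartheta'\in\Theta_j}|(\vartheta'-\vartheta)\,\mathcal C_r(\vartheta)|\to0.
\]
The error is then at most half the diameter of $K^*(\Theta_j)$ in $|\cdot|_{\max}$. By compactness, its upper limit is at most $\frac12|K^*(\vartheta_1)-K^*(\vartheta_2)|_{\max}$ for two limit points $\vartheta_1,\vartheta_2$ of the sets $\Theta_j$. The matrix $\Delta:=(\vartheta_1-\vartheta_2)/(2L)$ satisfies $\|\Delta d\|_p\le1$ and $\Delta\,\mathcal C_r(\vartheta)=0$.

From $c_\epsilon|\Delta|\le\|\Delta\tilde d\|_p\le1+O(\varrho)|\Delta|$, we obtain $|\Delta|=O(1)$ and $\|\Delta\tilde d\|_p\le1+O(\varrho)$. Also $\Delta\,\mathcal C_r(\theta)=O(\varrho)$, so $\Delta$ lies within $O(\varrho)$ of $\mathcal N_\tau$. Hence $|D[\Delta]|_{\max}\le\Gamma(\tilde d)+O(\varrho)$. By smoothness of $K^*$,
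\[
\tfrac12|K^*(\vartheta_1)-K^*(\vartheta_2)|_{\max}\le L\Big(\frac{\gamma+\epsilon}{1-3\epsilon}+O(\varrho)\Big).
\]
Since $\epsilon$ is arbitrary, the two bounds prove the limit.\qed

\subsection{Proof of Corollary~\ref{cor:sdp}}\label{app:sdp}
For $d\in\mathcal X_2$, let $H(d):=\sum_td_td_t^\top$. Then $\tr H(d)\le1$ and $\|\Delta d\|_2^2=\tr(\Delta H(d)\Delta^\top)$. Since $x_0=0$, also $H(d)_{xx}=\theta H(d)\theta^\top$. So $\Gamma(d)^2H(d)$ is feasible whenever $\Gamma(d)<\infty$, and the value of the program is at most $\gamma_{\tau,2}^2$.

Conversely, let $H$ be feasible. After adding an arbitrarily small multiple of $H(d'')$, we may assume $H\succ0$. In terms of the blocks of $H$, put $K:=H_{ux}H_{xx}^{-1}$ and $S:=H_{uu}-KH_{xx}K^\top\succ0$. The equality constraint reads
\[
H_{xx}=(A+BK)H_{xx}(A+BK)^\top+BSB^\top.
\]
By controllability, $A+BK$ is Schur stable. Apply $u=Kx+e$, where $e$ consists of the $m$ columns of $S^{1/2}$ placed at widely separated times. As the separation grows, $H(d)\to H$. After normalizing $d$, we obtain $\Gamma(d)^2\le\tr H+o(1)$.\qed

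\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
If $\hat P_j=0$, then $K_{j+1}=0$. Otherwise $\hat P_j=\mathcal T_{\hat\theta_j}(K,\hat P_j)$ for some gain $K$, and therefore
\begin{equation}\label{eq:tilde}
Q+K_{j+1}^\top RK_{j+1}\preceq\tilde P_j:=\mathcal T_{\hat\theta_j}(K_{j+1},\hat P_j)\preceq\hat P_j\preceq\ell_jI.
\end{equation}
Thus $|K_j|\le C\ell_j$ on every sample path. As $\|w\|_\infty\le\|w\|_p$, Lemma~\ref{lem:iv} applies, and we work on its event. All indices introduced below are deterministic. Up to any such index, all signals and estimates are bounded by a deterministic constant. This follows by induction from the gain bound, \eqref{eq:sigma}, $\sigma_j\ge\eta/(\ell_j\sqrt j)$ and $|\hat\theta_j|\le j^{1/4}|Y_{j,n+1}|$. It therefore suffices to treat large $j$.

\emph{Step 1: identification.}
Since $\nu+1\le\min\{\tau,n+1\}$, relation \eqref{eq:factor} holds for all $r\le\nu+1$. For $r\le\nu$, the matrix $\mathcal C_r(\theta)$ has a left null vector. Hence $\lambda_{\min}(Z_{j,r}Z_{j,r}^\top)=\tO(1/j)$, and $r$ is rejected for large $j$.

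The matrix $\mathcal C_{\nu+1}(\theta)$ has full row rank. By \eqref{eq:factor}, $\lambda_{\min}(Z_{j,\nu+1}Z_{j,\nu+1}^\top)\ge1/(C\ell_j^C)$ for large $j$. So the algorithm eventually selects $r=\nu+1$, and
\[
\hat\theta_j-\theta=(Y_{j,r}-\theta Z_{j,r})Z_{j,r}^\top(Z_{j,r}Z_{j,r}^\top)^{-1}=\tO(j^{-1/2}).
\]

\emph{Step 2: policy iteration.}
For large $j$, the matrix $P^*(\hat\theta_j)$ exists and has trace at most $\ell_j$. Then $\hat P_j\neq0$, relation \eqref{eq:tilde} holds, and
\begin{equation}\label{eq:lower}
\hat P_j\succeq P^*(\hat\theta_j)=P^*+\tO(j^{-1/2}).
\end{equation}
By \eqref{eq:tilde} and monotonicity in $P$, we have $\mathcal T_{\hat\theta_j}(K_{j+1},\tilde P_j)\preceq\tilde P_j$. All matrices in this inequality are $\tO(1)$. Changing the model thus gives
\[
\mathcal T_{\hat\theta_{j+1}}(K_{j+1},\tilde P_j)\preceq\tilde P_j+\alpha_jQ,\qquad 0\le\alpha_j=\tO(j^{-1/2}).
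\]
Once $\alpha_j\le1/2$, this is a strict Lyapunov inequality. It shows that $K_{j+1}$ stabilizes $\hat\theta_{j+1}$ and that
\[
P'_{j+1}:=P(\hat\theta_{j+1},K_{j+1})\preceq\tilde P_j/(1-\alpha_j).
\]
Whether or not a reinitialization occurs, $\hat P_{j+1}\preceq P'_{j+1}$. Since $K_{j+1}$ is the minimizer,
\[
\tilde P_j\preceq\mathcal T_{\hat\theta_j}(K^*,\hat P_j)=P^*+F^\top(\hat P_j-P^*)F+\tO(j^{-1/2}).
\]
Combining these inequalities,
\[
\hat P_{j+1}-P^*\preceq P'_{j+1}-P^*\preceq F^\top(\hat P_j-P^*)F+C\ell_j^Cj^{-1/2}I.
\]
As $F$ is Schur stable, iteration gives $\hat P_j\preceq P'_j\preceq P^*+C\ell_j^Cj^{-1/2}I$. In particular, $\tr P'_j\le\ell_j$ for large $j$, which proves item 2. Together with \eqref{eq:lower} and the smoothness of $\mathcal K$, it also proves item 1.

\emph{Step 3: stability.}
We have $F^\top P^*F\preceq P^*-Q$ and $K_j\to K^*$. Hence, for all large $j$, the matrices $A+BK_j$ contract the norm $(x^\top P^*x)^{1/2}$ by a common factor below one. For all large $J$ and all $T\ge t_J$, it follows that
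\[
\|d\|_{p,[t_J,T]}\le C_0\big(|x_{t_J}|+L+\|e\|_{p,[t_J,T]}\big),
\]
with $C_0$ independent of $J$ and $T$. Choose $J$ such that $C_0\eta\kappa_J\le1/2$. Then \eqref{eq:small} gives
\[
\|d\|_{p,[0,T]}\le2\|d\|_{p,[0,t_J]}+2C_0(|x_{t_J}|+L)+1\le C.
\]
Thus $\|d\|_p\le C$. By \eqref{eq:small} with the supremum norm, $e_t\to0$, and so $u_t-K^*x_t\to0$. Finally,
\[
x_{t+1}-x_{t+1}^*=F(x_t-x_t^*)+B(u_t-K^*x_t),
\]
which gives $x_t-x_t^*\to0$.\qed

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
If $\tau>\nu$, then $\theta$ is controllable, and all nearby plants have controllability index at most $\nu$. Theorem~\ref{thm:global} then gives item 3, which implies item 2.

Suppose that item 2 holds and $\tau\le\nu$. Take $\Delta$ from Lemma~\ref{lem:derivative}. By stability, there is $\bar d$ such that the noise-free run on $\theta$ satisfies $\|d^0\|_p\le\bar d$ with positive probability. For all small $s>0$, the plant $\theta+s\Delta$ lies in the given neighborhood, $s|\Delta|\bar d\le L$, and $K^*(\theta+s\Delta)\ne K^*(\theta)$. By Lemma~\ref{lem:imitate}, some noise in $\mathcal W_{\tau,p}(L)$ makes the gain estimates for $\theta+s\Delta$ equal to those of the noise-free run on $\theta$ with positive probability. They cannot converge to both optimal gains, which contradicts exactness.\qed

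\end{document}
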